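\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}

\title{A weighted sinc kernel is stable\\ but not absolutely integrable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reproducing kernel Hilbert space (RKHS) over the positive real line is called stable if all its elements are absolutely integrable. Such spaces serve in system identification as models for impulse responses of BIBO stable linear systems. Absolute integrability of the kernel guarantees stability. Bisiacco and Pillonetto showed that the converse fails, even for Mercer kernels, by smoothing a block-diagonal counterexample which they had obtained earlier in discrete-time. This note gives a short and self-contained proof of their theorem. The counterexample is the sinc kernel multiplied by an explicit envelope, a continuous analogue of a classical matrix example. Its verification needs only Plancherel's theorem, the Cauchy--Schwarz inequality and the divergence of $\sum 1/(n\log n)$.
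\end{abstract}

\section{Introduction}

Every symmetric and positive semidefinite function $K$, called a kernel, determines a reproducing kernel Hilbert space (RKHS) $\mathcal H$ \cite{Aronszajn}. Continuous kernels are known as Mercer kernels. Starting from \cite{SS2010}, RKHSs of functions over $\mathbb R_+=[0,+\infty)$ have been used to estimate impulse responses of linear systems. In that setting one asks for $\mathcal H\subset\mathcal L_1$, so that each candidate system is BIBO stable. Both $\mathcal H$ and $K$ are then said to be stable.

Stability is characterized through the operator
$$
[Ku](t)=\int_0^{+\infty}K(t,\tau)u(\tau)\,d\tau,\qquad t\ge0.
$$
Specifically, for a Mercer kernel it is known from \cite{Carmeli,Dinuzzo} that
\begin{equation}\label{Test}
\mathcal H\subset\mathcal L_1\iff Ku\in\mathcal L_1\ \text{ for every } u\in\mathcal L_\infty .
\end{equation}
The test is clearly passed when
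$$
\|K\|_1:=\int_{\mathbb R_+^2}|K(t,\tau)|\,dt\,d\tau
$$
is finite. Bisiacco and Pillonetto proved in \cite{BP2023} that \emph{there exists a stable Mercer kernel with $\|K\|_1=+\infty$}. Their proof, the only one we know of, has two stages. The first is the discrete-time counterexample of \cite{BP2020}, where two norms of a family of Gram matrices of sign vectors are compared through the central limit theorem. In the second stage these matrices are turned into step functions, made continuous with error estimates in both norms, and arranged along the diagonal.

We show that both stages can be dispensed with. Let
\begin{equation}\label{Kernel}
K(t,\tau)=w(t)\,\frac{\sin(t-\tau)}{t-\tau}\,w(\tau),
\qquad
w(t)=\frac{1}{\sqrt{t+e}\,\log(t+e)},
\end{equation}
where $t,\tau\ge0$ and the middle factor equals $1$ for $t=\tau$.

\medskip\noindent
\textbf{Theorem.} \emph{The function $K$ in \eqref{Kernel} is a Mercer kernel over $\mathbb R_+$ and satisfies}
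\begin{equation}\label{Main}
\|Ku\|_1\le\pi\|u\|_\infty\ \text{ for every } u\in\mathcal L_\infty,
\qquad \|K\|_1=+\infty .
\end{equation}
\emph{Hence, it is stable but not absolutely integrable.}
\medskip

The mechanism behind \eqref{Kernel} is classical for matrices. Hilbert's form $\sum_{m\ne n}x_my_n/(m-n)$ is bounded over $\ell_2$, while weights of order $1/(\sqrt n\log n)$ show that it need not converge absolutely \cite[Section 8.12]{HLP}. Our envelope and our lower bound on $\|K\|_1$ are the integral version of that computation. The closest precedent is an example from the theory of vector measures due to Edwards \cite{Edwards}, where such weights multiply the positive semidefinite matrix with entries $\sin(\pi(m-n)/2)/(m-n)$.\footnote{The attributions to \cite{HLP,Edwards} are from memory and have not been checked against the originals. No step of the proof relies on them.}
In system identification, stationary kernels with an envelope were introduced by Chen \cite{Chen}, who lists the sinc among the possible stationary factors and proves stability for envelopes in $\mathcal L_1$. Fang, Zhang and Chen \cite{Fang} use the Cauchy--Schwarz inequality, as we do, to allow envelopes in $\mathcal L_2$. Their stationary factors are of Laplace type and integrable, so that the resulting kernels are absolutely integrable.

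What this note adds is the observation that the classical mechanism can be run directly over $\mathbb R_+$. Continuity of the kernel then comes for free, and no matrix example has to be built or transferred to continuous-time.

\section{The counterexample}

We use $\|\cdot\|_p$ for the norm in $\mathcal L_p$. Functions defined over $\mathbb R_+$ are set to zero on the negative axis. The Fourier transform is $\hat v(\omega)=\int_{\mathbb R}v(t)e^{-i\omega t}dt$, extended to $\mathcal L_2(\mathbb R)$ in the usual way. Plancherel's theorem states that it is a bijection of $\mathcal L_2(\mathbb R)$ with $\langle\hat v,\hat z\rangle=2\pi\langle v,z\rangle$.

\subsection{The sinc function and the envelope}

Consider
\begin{equation}\label{Sinc}
k(r):=\frac{\sin r}{r}=\frac12\int_{-1}^{1}e^{i\omega r}d\omega,\qquad k(0)=1.
\end{equation}
This function is continuous, even and square integrable. It is the impulse response of an ideal low-pass filter: $\hat k$ equals $\pi$ over $[-1,1]$ and zero elsewhere. For $v\in\mathcal L_2(\mathbb R)$ and any $t$, Plancherel's theorem gives
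$$
[k*v](t):=\int_{\mathbb R}k(t-\tau)v(\tau)\,d\tau=\frac12\int_{-1}^1e^{i\omega t}\hat v(\omega)\,d\omega,
$$
with both integrals absolutely convergent. So, $k*v$ is the inverse transform of $\hat k\hat v$ and, by the same theorem,
\begin{equation}\label{Gain}
\|k*v\|_2\le\pi\|v\|_2 .
\end{equation}

The envelope $w$ is continuous, positive and decreasing over $\mathbb R_+$. Since $w^2$ is the derivative of $-1/\log(t+e)$, one has
\begin{equation}\label{Tail}
\int_r^{+\infty}w(t)^2dt=\frac1{\log(r+e)}\quad(r\ge0),
\qquad\text{in particular}\quad\|w\|_2=1.
\end{equation}

\subsection{Proof of the theorem}

\emph{Mercer property.} The function $K(t,\tau)=w(t)k(t-\tau)w(\tau)$ is real, symmetric and continuous. For any real $c_1,\dots,c_n$ and any $t_1,\dots,t_n\ge0$, it follows from \eqref{Sinc} that
\begin{equation}\label{PSD}
\sum_{j,l=1}^nc_jc_lK(t_j,t_l)
=\frac12\int_{-1}^1\Big|\sum_{j=1}^nc_jw(t_j)e^{-i\omega t_j}\Big|^2d\omega\ \ge\ 0 .
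\end{equation}

\medskip\noindent
\emph{Stability.} If $u\in\mathcal L_\infty$, then $v:=wu$ satisfies $\|v\|_2\le\|u\|_\infty$ by \eqref{Tail}. Hence $Ku=w\,(k*v)$ is defined at every $t\ge0$. The Cauchy--Schwarz inequality and \eqref{Gain} yield
$$
\|Ku\|_1\le\|w\|_2\,\|k*v\|_2\le\pi\|u\|_\infty .
$$

\medskip\noindent
\emph{Lack of absolute integrability.} We integrate only over $t=\tau+r$ with $r\ge0$. Using $w(\tau)\ge w(\tau+r)$ and then \eqref{Tail}, we obtain
\begin{align*}
\|K\|_1&\ge\int_0^{+\infty}|k(r)|\int_0^{+\infty}w(\tau+r)^2\,d\tau\,dr\\
&=\int_0^{+\infty}\frac{|\sin r|}{r\log(r+e)}\,dr
\ \ge\ \sum_{n=1}^{+\infty}\frac{2}{n\pi\log(n\pi+e)}=+\infty .
\end{align*}
The last inequality holds because $|\sin r|$ has integral $2$ over each interval $[(n-1)\pi,n\pi]$. This establishes \eqref{Main} and, in view of \eqref{Test}, the theorem. \hfill$\square$

\subsection{Two complements}

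The proof above does not depend on the following remarks.

First, the inclusion $\mathcal H\subset\mathcal L_1$ can be checked even without the test \eqref{Test}. A finite combination $f=\sum_jc_jK(\cdot,t_j)$ equals $wg$ with $g=\sum_jc_jw(t_j)k(\cdot-t_j)$, and $\|f\|_{\mathcal H}^2$ is the quantity in \eqref{PSD}. Since $\hat g(\omega)=\hat k(\omega)\sum_jc_jw(t_j)e^{-i\omega t_j}$, Plancherel's theorem gives $\|g\|_2^2=\pi\|f\|_{\mathcal H}^2$. Therefore
$$
\|f\|_1\le\|w\|_2\|g\|_2=\sqrt\pi\,\|f\|_{\mathcal H}.
$$
Every element of $\mathcal H$ is a limit of such combinations in norm, hence also pointwise. Fatou's lemma then extends the bound $\|f\|_1\le\sqrt\pi\,\|f\|_{\mathcal H}$ to the whole space.

Second, sampling \eqref{Kernel} at the nonnegative integers recovers the discrete-time result of \cite{BP2020}. By \eqref{Sinc}, the numbers $k(n)$ are the Fourier coefficients of a function over $[-\pi,\pi]$ bounded by $\pi$. Parseval's identity thus gives \eqref{Gain} for sequences. Moreover, $\sum_{n\ge0}w(n)^2\le w(0)^2+1$, so the sampled kernel maps $\ell_\infty$ into $\ell_1$ by the same Cauchy--Schwarz step. On the other hand, $\sum_{n\ge r}w(n)^2\ge1/\log(r+e)$, and hence
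$$
\sum_{m,n\ge0}|K(m,n)|\ge\sum_{r=1}^{+\infty}\frac{|\sin r|}{r\log(r+e)}=+\infty .
$$
Divergence is seen by pairing consecutive terms, since $\sin1=\sin((r+1)-r)\le|\sin(r+1)|+|\sin r|$.

\section{Conclusions}

The closed-form kernel \eqref{Kernel} shows that a stable Mercer kernel need not be absolutely integrable. The reason is a familiar property of the ideal low-pass filter: its $\mathcal L_2$ gain is finite, although its impulse response is not in $\mathcal L_1$. The finite gain makes the kernel stable because the envelope is square integrable. The heavy tail of the impulse response makes $\|K\|_1$ infinite because the energy of the envelope decays only logarithmically.

\begin{thebibliography}{10}

\bibitem{Aronszajn}
N.~Aronszajn. Theory of reproducing kernels. \emph{Transactions of the American Mathematical Society}, 68:337--404, 1950.

\bibitem{BP2020}
M.~Bisiacco and G.~Pillonetto. Kernel absolute summability is sufficient but not necessary for RKHS stability. \emph{SIAM Journal on Control and Optimization}, 2020. Preprint arXiv:1909.02341.

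\bibitem{BP2023}
M.~Bisiacco and G.~Pillonetto. Absolute integrability of Mercer kernels is only sufficient for RKHS stability. arXiv:2305.01411, 2023.

\bibitem{Carmeli}
C.~Carmeli, E.~De~Vito, and A.~Toigo. Vector valued reproducing kernel Hilbert spaces of integrable functions and Mercer theorem. \emph{Analysis and Applications}, 4:377--408, 2006.

\bibitem{Chen}
T.~Chen. On kernel design for regularized LTI system identification. \emph{Automatica}, 90:109--122, 2018.

\bibitem{Dinuzzo}
F.~Dinuzzo. Kernels for linear time invariant system identification. \emph{SIAM Journal on Control and Optimization}, 53(5):3299--3317, 2015.

\bibitem{Edwards}
D.~A. Edwards. Vector-valued measure and bounded variation in Hilbert space. \emph{Mathematica Scandinavica}, 3:90--96, 1955.

\bibitem{Fang}
X.~Fang, J.~Zhang, and T.~Chen. Characterization of stable RKHSs with Sobolev spaces: from change of variables to modulation of amplitude. arXiv:2611.38602, 2026.

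\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, 2nd edition, 1952.

\bibitem{SS2010}
G.~Pillonetto and G.~De~Nicolao. A new kernel-based approach for linear system identification. \emph{Automatica}, 46(1):81--93, 2010.

\end{thebibliography}

\end{document}
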